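# A SHORT PROOF OF THE NASH-REGRET BOUNDS FOR ONE-SAMPLE FRANK–WOLFE IN FAIR VALUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that the drift-corrected algorithm `OSD-FW` has $\mathcal O(T^{2/3})$ Nash regret in Fair Value Games. We keep the algorithm and its schedules, add no hypothesis, and obtain smaller constants than the original theorem. Two elementary facts carry the argument. The first is an integrated product rule, used twice: it shows that the drift correction is unbiased, and it gives the change in potential over one round. The second is the inequality $(1-\rho_t)\rho_{t-1}\le\rho_t$ between consecutive momentum weights, which controls the initial error and both kinds of noise. The proof needs no Hessian, no descent lemma, no submodularity, and no independence between the two estimators. The same lemmas give the $\mathcal O(T^{3/4})$ and $\mathcal O(T^{5/6})$ bounds for the uncorrected algorithm.

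## 1 INTRODUCTION

In a Fair Value Game (FVG), agents choose tasks and each is paid the value she adds to the team at her task (Augustine et al., 2015). When team values are unknown, the agents must learn an equilibrium from noisy observations. This is difficult because each agent's expected payoffs move whenever the others change their policies.

The paper *Decentralized Online Learning with Bandit Feedback in Fair Value Games* (Anonymous), which we call the source paper, addresses this with the algorithm `OSD-FW`. Each agent keeps a running payoff estimate and takes a small step toward the task that looks best. In Variant B she also corrects the estimate for the others' movement, using two actions announced by each of them. The main result, Theorem 2 there, bounds the expected average Frank–Wolfe gap of this variant by

$$\frac{mv_{\max}}{T^{1/3}}+\frac{5D\sqrt{Q_B}}{T^{1/3}}+\frac{LD^2}{2T^{2/3}},\qquad L=2(n-1)mv_{\max},$$

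in notation recalled below. Its proof uses six lemmas and four steps from the proof of another theorem.

We prove this bound with $3/2$ in place of $5$ and $L/(2m)$ in place of $L$. We keep the usual division into potential progress and estimation error, and simplify both parts.

For progress, we observe that the random profile assembled by the algorithm is also a coupling for its analysis. The identity that makes the correction unbiased, applied to the potential itself, writes the change in potential as a sum of unilateral gains. A union bound on the algorithm's coins then replaces the smoothness analysis.

For estimation, we merge the two kinds of noise into one random vector before taking second moments. The error is then a running average of martingale differences, and its variance bound takes one line.

Table 1 lists the work removed. Given the definitions and the identities (1) and (2), Appendices A.1–A.4 contain the whole proof of the main theorem. No result of the source paper or of the optimization literature is invoked.

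**Table 1:** Ingredients of the two proofs of the $T^{2/3}$ bound.

| Ingredient | Source paper | This paper |
|---|---|---|
| Mean of the correction | Jacobian of the gradient, block by block | Product rule (Lemma 1) |
| Potential progress | Hessian entries, operator norm, descent lemma | Lemma 1 again and a union bound |
| Gradient–drift cross term | Second conditioning, with a separate estimate for shared noise | Does not arise |
| Decay of the error | Induction on fractional powers with numerical slack | $(1-\rho_t)\rho_t+\rho_t^2=\rho_t$ |

## 2 Related work

The closest earlier analysis is Theorem 2 of Zhang et al. (2020), which the source paper adapts. It combines the recursive momentum of Cutkosky & Orabona (2019) with the random interpolation point of Hassani et al. (2019). Our error recursion and the division into progress and estimation come from this line of work. Cui et al. (2022) and Dong et al. (2024) use the Frank–Wolfe gap to bound Nash regret.

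The shortest related arguments we know concern normalized momentum with constant weights (Cutkosky & Mehta, 2020; Tran & Cutkosky, 2021), where the error unrolls into geometric sums. Hübler et al. (2024) handle polynomially decreasing weights by estimating sums of products. Chayti & Jaggi (2026) treat linear-oracle steps with weights $\max\{\underline\alpha,2/(t+2)\}$ and allow correlated estimators. These analyses start from a smoothness hypothesis. To use them here, one would still have to prove smoothness, compute the mean of the sampled correction, and accommodate the schedule of `OSD-FW`.

Our tools are classical. Identity (1) is the standard reason why marginal-contribution payoffs give a potential game (Monderer & Shapley, 1996; Wolpert & Tumer, 1999). Lemma 1 is a form of Owen's (1972) diagonal formula, or an integrated Margulis–Russo formula (Russo, 1981). Cutkosky et al. (2023) also use a random point on a step to express progress exactly. Hybrid, $\ell_1$ and total-variation bounds for simultaneous policy updates appear in Ding et al. (2022), Cui et al. (2022) and Sun et al. (2023).

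Lemma 3 is a recursive form of the fact that squared averaging weights sum to at most the largest weight; compare Lemma 4.1 of Jin et al. (2018). Increments of reciprocal momentum weights are also used by Levy et al. (2021). Our contribution is to arrange these tools so that one identity and one inequality suffice for the full theorem.

## 3 Problem formulation

There are $n$ agents and $m$ tasks. Agent $i$ picks a task $s_i$ from a nonempty set $S_i$, and $C_j(s)=\{i:s_i=j\}$ is the team at task $j$. The mean value $v_j$ is a monotone set function with values in $[0,v_{\max}]$ and $v_j(\emptyset)=0$. The source paper also assumes submodularity, which we do not use.

**Definition 1.** *The utilities and the potential of the FVG are*

$$u_i(s)=v_{s_i}\big(C_{s_i}(s)\big)-v_{s_i}\big(C_{s_i}(s)\setminus\{i\}\big),\qquad \Phi(s)=\sum_j v_j\big(C_j(s)\big).$$

Thus $0\le u_i\le v_{\max}$. At most $\min\{m,n\}$ tasks are occupied, so $0\le\Phi\le B:=\min\{m,n\}\,v_{\max}$. Subtracting the two definitions shows that

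$$\Phi(s)-u_i(s)=\sum_j v_j\big(C_j(s)\setminus\{i\}\big)\quad\text{does not depend on }s_i. \tag{1}$$

We put $L_0=(n-1)v_{\max}$, so that $L=2mL_0$.

### 3.1 Decentralized online learning model

Joint policies lie in $\Pi=\prod_i\Delta(S_i)$, where $\Delta(S_i)$ is the probability simplex on $S_i$. Norms are Euclidean, and $D$ is the diameter of $\Pi$. Exactly $D^2/2\le n$ agents have more than one task.

For a function $f$ of profiles, $f(\pi)$ denotes its mean under independent draws $s_i\sim\pi_i$. Mixed arguments such as $f(j,\pi_{-i})$ are read in the same way. The Nash gap and Nash regret are

$$\mathsf{NG}(\pi)=\max_i\max_{j\in S_i}\big[u_i(j,\pi_{-i})-u_i(\pi)\big],\qquad \mathcal R^T=\sum_{t=1}^T\mathsf{NG}(\pi^t).$$

**Feedback.** Let $\mathcal F_t$ be the history through round $t$. A query $(j,C)$ in round $t$ returns a number in $[0,v_{\max}]$. Its conditional mean, given $\mathcal F_{t-1}$ and the round's sampled actions and coins, is $v_j(C)$. Answers within a round may be correlated.

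### 3.2 Payoff vectors and the Frank–Wolfe gap

Let $g(\pi)$ have blocks $g_i(\pi)=(u_i(j,\pi_{-i}))_{j\in S_i}$. Let $\mathsf P$ be the orthogonal projection that subtracts from each block its average. It fixes every difference of two policies.

Since $\partial\Phi(\pi)/\partial\pi_i(j)=\Phi(j,\pi_{-i})$, identity (1) gives $\mathsf P\nabla\Phi=\mathsf Pg$. The Frank–Wolfe gap $\mathsf{FW}(\pi)=\max_{\nu\in\Pi}\langle\nabla\Phi(\pi),\nu-\pi\rangle$ therefore satisfies

$$\mathsf{FW}(\pi)=\max_{\nu\in\Pi}\langle g(\pi),\nu-\pi\rangle=\sum_i\max_{j\in S_i}\big[u_i(j,\pi_{-i})-u_i(\pi)\big]\ge\mathsf{NG}(\pi), \tag{2}$$

because every summand is nonnegative.

### 3.3 The algorithm OSD-FW

#### 3.3.1 Auxiliary draws

Fix a step size $\eta\in(0,1]$. An *auxiliary draw* for $\pi,\mu\in\Pi$ begins with independent $a\sim\pi$, $b\sim\mu$ and $\alpha\sim\mathrm{Unif}[0,1]$. Given these, toss an independent coin of bias $\alpha\eta$ for each agent $k$. Put $s'_k=b_k$ on heads and $s'_k=a_k$ on tails.

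**Lemma 1** (Switching identity). *For every real function $f$ of profiles,*

$$f\big((1-\eta)\pi+\eta\mu\big)-f(\pi)=\eta\sum_k\mathbb E\big[f(b_k,s'_{-k})-f(a_k,s'_{-k})\big]. \tag{3}$$

**Interpretation.** For $f(s)=\Phi(j,s_{-i})$, the right side is the mean of the drift correction below. For $f=\Phi$, it is a sum of unilateral gains.

#### 3.3.2 Frank–Wolfe update

**Algorithm 1** (`OSD-FW`, from the source paper). Start with $d^0=0$, uniform policies $\pi^0=\pi^1$, and any vertex $\mu^0$ of $\Pi$. In round $t=1,\dots,T$:

1. Play $s^t\sim\pi^t$. For each $j\in S_i$, agent $i$ evaluates $u_i(j,s^t_{-i})$ with oracle answers and calls the result $\hat g_i^t(j)$.

2. In Variant A, set $\tilde\Delta^t=0$. In Variant B, take a fresh auxiliary draw for $\pi^{t-1},\mu^{t-1}$. Agent $k$ announces $a_k,b_k$, and each agent uses her own $\alpha$ and coins. Agent $i$ computes
$$\tilde\Delta_i^t(j)=\eta\sum_{k\ne i}\big[\Phi(j,b_k,s'_{-\{i,k\}})-\Phi(j,a_k,s'_{-\{i,k\}})\big]. \tag{4}$$
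Each bracket is evaluated with oracle answers, as a difference of two marginal contributions of agent $k$.

3. Update
$$d^t=(1-\rho_t)(d^{t-1}+\tilde\Delta^t)+\rho_t\hat g^t,\qquad \pi^{t+1}=(1-\eta)\pi^t+\eta\mu^t, \tag{5}$$
where $\mu_i^t$ is the point mass at a largest coordinate of $d_i^t$.

The output is $\pi^\tau$, with $\tau$ drawn independently and uniformly from $\{1,\dots,T\}$.

### 3.4 Convergence analysis

Write $g^t=g(\pi^t)$. The estimation error and its two sources are

$$e^t=\mathsf P(d^t-g^t),\qquad \xi^t=\mathsf P(\hat g^t-g^t),\qquad \zeta^t=\mathsf P(\tilde\Delta^t-g^t+g^{t-1}).$$

**Assumption 1.** *For all $i$ and $t$, $\mathbb E\|\xi_i^t\|^2\le\tilde\sigma^2$. In Variant B, also $\mathbb E\|\zeta_i^t\|^2\le\eta^2\sigma_H^2$.*

Since $\mathsf P\nabla\Phi=\mathsf Pg$, this follows from Assumption 1 of the source paper by taking expectations.

**Lemma 2** (Progress). *Let $\pi^1,\mu^1,\dots,\mu^T\in\Pi$ be arbitrary, and let $\pi^{t+1}=(1-\eta)\pi^t+\eta\mu^t$. Then*

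$$\frac1T\sum_{t=1}^T\langle g(\pi^t),\mu^t-\pi^t\rangle\le\frac B{\eta T}+\frac{\eta L_0D^2}2.$$

**Lemma 3** (Averaging). *Let the numbers $\rho_t\in(0,1]$ satisfy $\rho_0=1$ and*

$$(1-\rho_t)\rho_{t-1}\le\rho_t,\qquad\text{equivalently}\qquad\rho_t^{-1}-1\le\rho_{t-1}^{-1}. \tag{6}$$

*Let $x^0$ be deterministic and $x^t=(1-\rho_t)x^{t-1}+\rho_tz^t$, where $z^t$ is $\mathcal F_t$-measurable and $\mathbb E\|z^t\|^2\le\kappa^2$. If $\mathbb E[z^t\mid\mathcal F_{t-1}]=0$ for $t\ge2$, then*

$$\mathbb E\|x^t\|\le\rho_t\|x^0\|+\sqrt{\rho_t}\,\kappa.$$

Both schedules below have $\rho_0=1$ and satisfy (6), because $(x+1)^p\le x^p+1$ for $x\ge0$ and $0<p\le1$.

#### 3.4.1 Biased variant (Variant A)

**Theorem 1.** *Under Assumption 1, Variant A with $\eta=T^{-3/4}$ and $\rho_t=2/\sqrt{t+4}$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf{FW}(\pi^t)\le\frac{B+2D\sqrt Q}{T^{1/4}}+\frac{L_0D^2}{2T^{3/4}}, \tag{7}$$

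*where $Q=3n\tilde\sigma^2+10L^2D^2+3nmv_{\max}^2$. Hence $\mathbb E\mathcal R^T=\mathcal O((n^2mv_{\max}+n\tilde\sigma)T^{3/4})$.*

Under pure bandit feedback, agent $i$ plays $\tilde\pi_i^t=(1-\gamma)\pi_i^t+\gamma\,\mathrm{Unif}(S_i)$ with $\gamma\in(0,1]$. She observes only her noisy payoff $u_i^t$ and sets $\hat g_i^t(j)=\mathbf 1\{s_i^t=j\}\,u_i^t/\tilde\pi_i^t(j)$. Regret is measured at $\tilde\pi^t$.

**Corollary 1** (Pure bandit feedback). *The played policies satisfy (7) with $\tilde\sigma^2=m^2v_{\max}^2/\gamma$ and an additional term $n\gamma v_{\max}$. For $\gamma=\min\{1,m^{2/3}T^{-1/6}\}$,*

$$\mathbb E\mathcal R^T=\mathcal O\big(n^2mv_{\max}T^{3/4}+nm^{2/3}v_{\max}T^{5/6}\big).$$

#### 3.4.2 Drift-corrected variant (Variant B)

**Theorem 2** (Main theorem). *Under Assumption 1, Variant B with $\eta=T^{-2/3}$ and $\rho_t=(t+1)^{-2/3}$ satisfies, for every $T\ge1$,*

$$\mathbb E\,\mathsf{NG}(\pi^\tau)\le\frac1T\sum_{t=1}^T\mathbb E\,\mathsf{FW}(\pi^t)\le\frac B{T^{1/3}}+\frac{3D\sqrt{Q_B}}{2T^{1/3}}+\frac{L_0D^2}{2T^{2/3}}, \tag{8}$$

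*where $Q_B=3n\tilde\sigma^2+6n\sigma_H^2+2nmv_{\max}^2$.*

Since $B\le mv_{\max}$ and $L_0\le L$, each term is at most the corresponding term in the source paper. The consequences stated with that theorem also follow.

**Corollary 2.** *For Variant B,*

$$\mathbb E\mathcal R^T=\mathcal O\big((mv_{\max}+n\tilde\sigma+n\sigma_H)T^{2/3}\big)+\mathcal O\big(n^2\sqrt m\,v_{\max}T^{1/3}\big),$$

*and $T=\mathcal O(n^6m^{3/2}v_{\max}^3/\varepsilon^3)$ rounds suffice for $\mathbb E\,\mathsf{NG}(\pi^\tau)\le\varepsilon$.*

The source paper suppresses its own lower-order regret term, which is $\mathcal O(n^2mv_{\max}T^{1/3})$.

**Remark 1** (The first round). The source algorithm samples from $\pi^0$ without specifying it. With $\pi^0=\pi^1$, the first correction need not be unbiased, and Lemma 3 does not require it to be. The proof of (8) is unchanged for any other fixed $\pi^0$ satisfying Assumption 1, or if the first correction is omitted.

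## 4 Conclusion

All three regret rates for `OSD-FW` follow from the switching identity (3) and the weight inequality (6). The proof of (8) uses the game only through (1) and the ranges of $u_i$ and $\Phi$. It therefore applies to any finite exact potential game with these ranges, at most $m$ actions per agent, and unbiased payoff queries satisfying Assumption 1. The exponents in $T$ are those of the source paper. Under pure bandit feedback, Dong et al. (2024) obtain the better exponent $4/5$ with different schedules.

## REFERENCES

Anonymous. Decentralized online learning with bandit feedback in fair value games. Submission 36085.

J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev. Dynamics of profit-sharing games. *Internet Mathematics*, 11(1):1–22, 2015.

E. M. Chayti and M. Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

Q. Cui, Z. Xiong, M. Fazel, and S. S. Du. Learning in congestion games with bandit feedback. In *NeurIPS*, 2022.

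A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. In *ICML*, 2022.

J. Dong, B. Wang, and Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. In *AISTATS*, 2024.

H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++. arXiv preprint, 2019.

F. Hübler, J. Yang, X. Li, and N. He. Parameter-agnostic optimization under relaxed smoothness. In *AISTATS*, 2024.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

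K. Y. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with momentum for nonconvex optimization. arXiv:2111.01040, 2021.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

G. Owen. Multilinear extensions of games. *Management Science*, 18:64–79, 1972.

L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237, 1981.

Y. Sun, T. Liu, R. Zhou, P. R. Kumar, and S. Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. arXiv:2310.09727, 2023.

H. Tran and A. Cutkosky. Better SGD using second-order momentum. arXiv:2103.03265, 2021.

D. H. Wolpert and K. Tumer. An introduction to collective intelligence. Technical report, NASA Ames Research Center, 1999.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. In *AISTATS*, 2020.

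## A Proofs

### A.1 Proof of Lemma 1

Put $\pi^\alpha=(1-\alpha\eta)\pi+\alpha\eta\mu$. The product rule applied to $f(\pi^\alpha)=\sum_sf(s)\prod_k\pi_k^\alpha(s_k)$ gives

$$\frac d{d\alpha}f(\pi^\alpha)=\eta\sum_k\big[f(\mu_k,\pi^\alpha_{-k})-f(\pi_k,\pi^\alpha_{-k})\big].$$

Given $\alpha$, the profile $s'_{-k}$ has law $\pi^\alpha_{-k}$ and is independent of $(a_k,b_k)$. So the $k$th bracket here is the conditional mean of the $k$th bracket in (3). Integrate over $\alpha\in[0,1]$. □

### A.2 Proof of Lemma 2

Apply (3) to $f=\Phi$ and the pair $\pi^t,\mu^t$. By (1), the $k$th bracket equals

$$u_k(b_k,s'_{-k})-u_k(a_k,s'_{-k})\in[-v_{\max},v_{\max}].$$

If we replace $s'_{-k}$ by $a_{-k}$, its mean becomes $\langle g_k(\pi^t),\mu_k^t-\pi_k^t\rangle$. These two profiles differ only if one of $n-1$ coins lands heads, which has probability at most $(n-1)\eta/2$. The replacement therefore changes the mean by at most $2v_{\max}(n-1)\eta/2=\eta L_0$. It changes nothing when $|S_k|=1$, and there are $D^2/2$ other agents. Hence

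$$\langle g(\pi^t),\mu^t-\pi^t\rangle\le\frac{\Phi(\pi^{t+1})-\Phi(\pi^t)}\eta+\frac{\eta L_0D^2}2.$$

Average over $t$ and use $0\le\Phi\le B$. □

### A.3 Proof of Lemma 3

By linearity, $x^t=x^0\prod_{r=1}^t(1-\rho_r)+w^t$, where $w^t$ obeys the same recursion from $w^0=0$. By (6), the product is at most $\prod_{r=1}^t\rho_r/\rho_{r-1}=\rho_t$.

We have $\mathbb E\langle w^{t-1},z^t\rangle=0$, by conditioning when $t\ge2$ and because $w^0=0$ when $t=1$. If $\mathbb E\|w^{t-1}\|^2\le\rho_{t-1}\kappa^2$, then (6) gives

$$\mathbb E\|w^t\|^2\le\big[(1-\rho_t)^2\rho_{t-1}+\rho_t^2\big]\kappa^2\le\big[(1-\rho_t)\rho_t+\rho_t^2\big]\kappa^2=\rho_t\kappa^2.$$

By induction and Jensen's inequality, $\mathbb E\|w^t\|\le\sqrt{\rho_t}\,\kappa$. □

### A.4 Proof of Theorem 2

**Step 1 (Progress).** For every $\nu\in\Pi$, the choice of $\mu^t$ gives $\langle d^t,\nu-\mu^t\rangle\le0$. Since $\mathsf P$ fixes $\nu-\mu^t$,

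$$\langle g^t,\nu-\mu^t\rangle\le\langle-e^t,\nu-\mu^t\rangle\le D\|e^t\|. \tag{9}$$

By (2), $\mathsf{FW}(\pi^t)\le\langle g^t,\mu^t-\pi^t\rangle+D\|e^t\|$. Lemma 2 now gives, on every run,

$$\frac1T\sum_{t=1}^T\mathsf{FW}(\pi^t)\le\frac B{\eta T}+\frac DT\sum_{t=1}^T\|e^t\|+\frac{\eta L_0D^2}2. \tag{10}$$

**Step 2 (Error).** Subtract $g^t$ from the update of $d^t$ in (5) and project:

$$e^t=(1-\rho_t)e^{t-1}+\rho_tz^t,\qquad z^t=\xi^t+(\rho_t^{-1}-1)\zeta^t. \tag{11}$$

Given $\mathcal F_{t-1}$, the vector $\xi^t$ has mean zero, because $s^t\sim\pi^t$ and the oracle is unbiased. For $t\ge2$, apply (3) to $f(s)=\Phi(j,s_{-i})$, whose $i$th bracket vanishes. It shows that (4) has conditional mean $\Phi(j,\pi^t_{-i})-\Phi(j,\pi^{t-1}_{-i})$. Since $\mathsf P\nabla\Phi=\mathsf Pg$, the vector $\zeta^t$ has conditional mean zero too.

By (6), $\rho_t^{-1}-1\le t^{2/3}\le1/\eta$ for $t\le T$. Assumption 1 and the triangle inequality in $L^2$ then give $\mathbb E\|z^t\|^2\le n(\tilde\sigma+\sigma_H)^2$. Also $\|e^0\|\le\|g^0\|\le\sqrt{nm}\,v_{\max}$. Lemma 3 yields

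$$\mathbb E\|e^t\|\le\sqrt{n\rho_t}\,(\tilde\sigma+\sigma_H)+\rho_t\sqrt{nm}\,v_{\max}\le\sqrt{\rho_tQ_B}. \tag{12}$$

The last step uses $\rho_t\le\sqrt{\rho_t}$ and Cauchy–Schwarz with $\frac13+\frac16+\frac12=1$.

**Step 3 (Sum).** Take expectations in (10), insert (12), and use $\frac1T\sum_{t=1}^T(t+1)^{-1/3}\le\frac32T^{-1/3}$. This proves the second inequality of (8). The first follows from (2). □

### A.5 Proof of Corollary 2

For the regret bound, insert the first inequality of (12) into (10). Then use $D^2\le2n$ and $\sum_{t=1}^T\rho_t\le3T^{1/3}$, together with the sum in Step 3.

For the number of rounds, note that every noisy marginal contribution lies in $[-v_{\max},v_{\max}]$. Hence

$$\|\hat g_i^t\|\le\sqrt m\,v_{\max},\qquad\|\tilde\Delta_i^t\|\le2\eta(n-1)\sqrt m\,v_{\max}.$$

Projection and conditional centring do not increase second moments. In the first round, $\zeta^1=\mathsf P\tilde\Delta^1$ because $\pi^0=\pi^1$. So Assumption 1 holds with $\tilde\sigma=\sqrt m\,v_{\max}$ and $\sigma_H=2(n-1)\sqrt m\,v_{\max}$. Since $B\le nv_{\max}$, the right side of (8) is then $\mathcal O(n^2\sqrt m\,v_{\max}T^{-1/3})$. Solve for $T$. □

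### A.6 Proof of Theorem 1

Equations (9)–(11) also hold for Variant A, where $\zeta^t=\mathsf P(g^{t-1}-g^t)$ and $\zeta^1=0$. Following Cutkosky & Mehta (2020), we separate noise from lag. Write $e^t=x^t+y^t$, where both parts obey the recursion (11). The part $x^t$ starts from $e^0$ with inputs $\xi^t$. The part $y^t$ starts from $0$ with inputs $(\rho_t^{-1}-1)\zeta^t$.

**Step 1 (Noise).** Lemma 3 gives $\mathbb E\|x^t\|\le\sqrt{n\rho_t}\,(\tilde\sigma+\sqrt m\,v_{\max})$. Moreover, $\frac1T\sum_t\sqrt{\rho_t}\le\frac{4\sqrt2}3T^{-1/4}\le2T^{-1/4}$.

**Step 2 (Lag).** By (3) with $f(s)=u_i(j,s_{-i})$, each coordinate of $g^t-g^{t-1}$ has absolute value at most $\eta L_0$. At most $D^2/2$ blocks survive projection, so $\|\zeta^t\|\le\eta L_0D\sqrt{m/2}\le\eta LD$. Also $\rho_t^{-1}-1\le\sqrt T/2$. Since $y^t$ is a convex combination of $0$ and its inputs, $\|y^t\|\le\frac12LDT^{-1/4}$.

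**Step 3 (Sum).** By Cauchy–Schwarz with $\frac43+\frac43+\frac1{40}\le4$,

$$\frac1T\sum_{t=1}^T\mathbb E\|e^t\|\le\Big(2\sqrt n\,\tilde\sigma+2\sqrt{nm}\,v_{\max}+\tfrac12LD\Big)T^{-1/4}\le2\sqrt Q\,T^{-1/4}.$$

Substitution in (10) gives (7). The regret bound follows from (2) and $D^2\le2n$. □

### A.7 Proof of Corollary 1

Put $\tilde\mu_i^t=(1-\gamma)\mu_i^t+\gamma\,\mathrm{Unif}(S_i)$, so that $\tilde\pi^{t+1}=(1-\eta)\tilde\pi^t+\eta\tilde\mu^t$. As in the source paper, we work at the played policies and now write $g^t=g(\tilde\pi^t)$. The estimator $\hat g_i^t$ has conditional mean $g_i^t$. Its conditional second moment is at most

$$v_{\max}^2\sum_{j\in S_i}\frac1{\tilde\pi_i^t(j)}\le\frac{m^2v_{\max}^2}\gamma.$$

The bound on $e^t$ in Appendix A.6 therefore holds with this value of $\tilde\sigma^2$.

The entries of $g^t$ lie in $[0,v_{\max}]$, so $\langle g^t,\mu^t-\tilde\mu^t\rangle\le n\gamma v_{\max}$. With (9), this gives

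$$\mathsf{FW}(\tilde\pi^t)\le\langle g^t,\tilde\mu^t-\tilde\pi^t\rangle+D\|e^t\|+n\gamma v_{\max}.$$

Lemma 2, applied to $\tilde\pi^t$ and $\tilde\mu^t$, proves the first claim. Consequently,

$$\mathbb E\mathcal R^T\le\mathcal O\big((n^2m+nm\gamma^{-1/2})v_{\max}T^{3/4}\big)+n\gamma v_{\max}T,$$

and the stated choice of $\gamma$ gives the second. □
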